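# Light Pareto Subgraphs of Minor-Free and Doubling Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A navigation platform that supports customized routing needs a small subgraph that contains a good route for whichever objective a user picks. We show that one subgraph, within a constant factor of the cheapest way to connect the terminals at all, can preserve every trade-off among a fixed number of costs.

Let the network exclude a fixed minor or have bounded doubling dimension, and let each road segment carry $k$ costs that lie between its length and $\Lambda$ times its length. We construct a subgraph in which every route between designated terminals is matched within a factor $1+\epsilon$ in all $k$ costs at once. Its total length is at most a constant times that of a minimum Steiner forest. For a fixed graph class the constant is $(\Lambda/\epsilon)^{k+O(1)}2^{O(k)}$, and the exponent of $1/\epsilon$ is optimal up to the additive constant. It does not depend on the number of vertices, terminals or objectives. For fixed $k$ the construction takes polynomial time when size is the number of edges.

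This extends the light subset spanner theorems for a single metric to the whole Pareto front, including its non-convex part. It also yields an efficient approximation scheme for the subset traveling salesman problem with a fixed number of budgets in minor-free graphs.

## 1 INTRODUCTION

Users of navigation platforms disagree about what makes a route good. One wants to save time, another fuel, and a third accepts any route that arrives by a deadline and minimizes tolls. Precomputing a separate index for each preference is impossible. An attractive alternative is to extract a small subgraph around the relevant terminals and run the expensive optimization there.

The SubgraphExtraction problem of [1] formalizes this plan. Its input lists, for each terminal pair and each cost function, the routes that count as feasible, for instance those within a factor $1+\epsilon$ of optimal. The goal is to include one route from every list using as few edges as possible. The greedy algorithm of [1] has an approximation ratio logarithmic in the number of cost functions, multiplied by a curvature term that grows with the number of optimal routes sharing an edge. The experiments in [1] find subgraphs that are a small part of the city they come from.

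Several of the motivations in [1] lie beyond this guarantee. Combinations of preferences are too numerous to list, and so are the near-optimal routes. Some objectives are non-linear functions of the whole route. There is also a more basic question: why should a small subgraph exist?

We address these points together. Although objectives are numerous, they are typically built from a few additive quantities such as time, distance and energy. We therefore ask for a subgraph that approximately preserves the *vector* of these quantities along every route. Such a subgraph can be extracted before the objectives are known. We show that, in two standard models of road networks and for costs comparable to length, it costs only a constant factor more than connecting the terminals.

### 1.1 Our Contributions

Our results concern undirected networks that exclude a fixed minor, such as planar networks, or have bounded doubling dimension, which allows overpasses. Except in Section 4, the costs of a segment may differ in its two directions.

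- **Preserving all routes (Theorem 6).** Suppose each segment has $k$ features, each at most its length in absolute value. We construct a subgraph that reproduces the feature vector of every terminal-to-terminal walk of length at most $L$, with error $\epsilon$ times the length of that walk. Its length is a constant times the sum of $L$ and the length of a Steiner tree.
- **Subgraph extraction (Corollary 13).** Suppose $k$ costs lie between the length and $\Lambda$ times the length. Then a subgraph within a constant factor of the minimum Steiner forest preserves the whole Pareto front of every pair within $1+\epsilon$. This gives a constant-factor approximation for SubgraphExtraction with $(1+\epsilon)$-optimal routes, for any number of monotone, subhomogeneous objectives of these costs. It needs no route lists and has no curvature term.
- **Lower bounds (Proposition 5).** The factor must be at least $(3\epsilon)^{1-k}/k$, already in series-parallel graphs. Neither the bound on the costs nor a restriction on the network can be dropped.
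- **Tours with several budgets (Theorem 15).** In minor-free graphs, subset TSP with a fixed number of arbitrary nonnegative symmetric costs has an efficient approximation scheme that exceeds each budget by a factor of at most $1+\epsilon$.

The algorithm is greedy and works through the distance scales from small to large. A bound for one scale is easy, but summing it loses a factor equal to the number of scales. For a single metric this loss is avoided because a new path is a shortcut. Here a new path need not be a shortcut for any weighted sum of the costs.

Our main idea is to measure progress by *volume*. Along a chain of short pieces, the achievable cost vectors form a nearly convex set, by the Shapley–Folkman lemma. A route that the algorithm must add therefore lies outside the convex hull and enlarges its volume. The Brunn–Minkowski inequality turns these volumes into a metric, and every added route is charged to the shrinking of a single tree in that metric.

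### 1.2 Related Work

*Light subset spanners.* For one metric, Klein [14] proved that planar graphs have a subgraph of length $O_\epsilon(1)$ times the Steiner tree that preserves terminal distances within $1+\epsilon$. Le [16] extended this to minor-free graphs with a logarithmic loss, which Cohen-Addad, Filtser, Klein and Le [7] removed. Gottlieb [11] constructed light spanners of doubling metrics. These are the closest earlier results. Applied to a grid of weight vectors, they handle weighted sums of symmetric, comparable costs. They do not handle budgets or other non-linear objectives (Proposition 5(iv)). We know of no earlier constant bound for the Pareto front, even for two costs in planar graphs.

Charging each scale to the decrease of a tree-like potential is an idea from the light spanner literature [3, 6, 16, 17], and our Lemma 11 is in that tradition. To our knowledge the volume metric is new. For a single scale in minor-free graphs we use a theorem of Bourneuf and Pilipczuk [4], which builds on the decomposition of Chang et al. [5].

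*Routing with several criteria.* Papadimitriou and Yannakakis [19] showed that a fixed number of criteria admits a polynomial-size approximate Pareto set. Funke and Storandt [9] study speed-up techniques for personalized routing. Gollapudi et al. [10] extract subgraphs that retain most of a weighted family of routes.

Grigorescu, Kumar and Lin [12] approximate spanners with several resource constraints in general digraphs, within a factor polynomial in the number of pairs. For one length constraint in planar graphs, Hershkowitz et al. [13] obtain a polylogarithmic factor with length slack $1+\epsilon$. Both works allow the price of an edge to be unrelated to its length, which we do not. For multi-criteria metric TSP, Manthey and Ram [18] give constant-factor approximations.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a connected undirected graph with lengths $\ell(e)\ge 1$. The size $\ell(H)$ of a subgraph is the total length of its edges. Unit lengths give the size measure of [1]. We write $d_H$ for distance in $H$. All norms are maximum norms, and $\square=[-1,1]^k$.

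**Definition 1 (Profile).** Each orientation $a$ of each edge has a feature vector $\varphi(a)\in\mathbb R^k$ with $\|\varphi(a)\|\le\ell(a)$, whose first coordinate is $\ell(a)$. The *profile* $\varphi(P)$ of a walk $P$ is the sum of the feature vectors along it, with multiplicity. Its first coordinate is the length $\ell(P)$.

**Definition 2 (Twin).** A walk $P'$ is an *$\epsilon$-twin* of $P$ if it has the same origin and destination and $\|\varphi(P')-\varphi(P)\|\le\epsilon\,\ell(P)$.

**Hubs.** We use the structure of the network only through the following parameter.

**Definition 3 (Hub number).** For $\beta\in(0,1)$, let $\eta_G(\beta)$ be the least $\eta$ with the following property. For every $r>0$ there are sets $\mathrm{Hub}_r(v)\subseteq V$, $v\in V$, of size at most $\eta$, such that every $u$–$v$ walk of length at most $r$ has a vertex within distance $\beta r$ of some vertex of $\mathrm{Hub}_r(u)\cap\mathrm{Hub}_r(v)$.

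**Lemma 4.** *If $G$ is $K_h$-minor-free, then $\eta_G(\beta)=O_h(\beta^{-h})$. If $d_G$ has doubling dimension $d$, then $\eta_G(\beta)\le 2^{O(d)}\beta^{-d}$. In both cases such hub sets can be computed in polynomial time for each $r$.*

*Proof.* Given an ordered partition of $V$, call a part $Y$ *weakly $r$-reachable* from a part $X$ if a path of length at most $r$ joins them using only parts that are not earlier than $Y$. By [4, Theorem 1.7], a $K_h$-minor-free graph has a polynomial-time computable ordered partition into parts of diameter at most $\beta r$, such that at most
$$\binom{h-2+2\lceil 4h/\beta\rceil}{h-1}(12+8/\beta)(h-1)$$
parts are weakly $r$-reachable from any part. Fix a representative in each part. Let $\mathrm{Hub}_r(v)$ consist of the representatives of the parts weakly $r$-reachable from the part of $v$. The earliest part visited by a walk of length at most $r$ is weakly $r$-reachable from both of its ends, as required.

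In the doubling case, take a $\beta r$-net and let $\mathrm{Hub}_r(v)$ be the net points within distance $2r$ of $v$. The net point nearest to $u$ is a hub of both $u$ and $v$. The size bound is the usual packing bound. □

**Convexity.** For compact $K\subset\mathbb R^k$, put $\nu(K)=\mathrm{vol}(K)^{1/k}$. Sums of sets are Minkowski sums. We use two classical facts [20, 21].

- *Brunn–Minkowski.* For nonempty compact convex sets, $\nu(K+K')\ge\nu(K)+\nu(K')$.
- *Shapley–Folkman.* For nonempty finite sets $A_1,\dots,A_p\subset\mathbb R^k$, every point of $\sum_i\mathrm{conv}A_i$ is a sum of points $a_i\in\mathrm{conv}A_i$ with $a_i\in A_i$ for all but at most $k$ indices. It is therefore within $k\max_i\mathrm{diam}A_i$ of $\sum_iA_i$.

**Steiner trees and forests.** For a set $I$ of vertex pairs, $\mathrm{SF}(I)$ is the minimum length of a subgraph connecting every pair. Steiner forests, and hence Steiner trees, can be 2-approximated in polynomial time [2]. The letter $C$ denotes absolute constants.

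## 3 THEORETICAL RESULTS

### 3.1 Limits on Subgraph Size

We begin with examples that delimit what can be proved. Given costs $c_1,\dots,c_k$, call $H$ an *$\epsilon$-Pareto subgraph* for $I$ if the following holds. For every pair in $I$ and every path $P$ in $G$ between its two vertices, $H$ has a path $P'$ with the same origin and destination and $c_j(P')\le(1+\epsilon)c_j(P)$ for all $j$.

**Proposition 5.** *Let $\epsilon\le1/3$. The following hold with unit lengths.*

1. *(i) There is a series-parallel network with one pair and $k$ costs in $[1,2]$ in which every $\epsilon$-Pareto subgraph has size at least $\frac1k(3\epsilon)^{1-k}\,\mathrm{SF}(I)$.*
2. *(ii) With one cost in $[1,\Lambda]$, a factor $\Omega(\Lambda)$ can be necessary on a cycle.*
3. *(iii) With unit costs, a factor $|V|/2$ can be necessary in general graphs.*
4. *(iv) A subgraph can be optimal for every nonnegative weighted sum of two costs in $[1,2]$ and yet lose a factor $5/4$ for their maximum.*

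*Proof.* (i) Let $M=\lfloor1/(3\epsilon)\rfloor+1$. At least $M^{k-1}/k$ vectors $a\in\{0,\dots,M-1\}^k$ have the same coordinate sum. For each of them, join the two terminals by a separate two-edge path whose edges have costs $1+3\epsilon a_j$. If $a'\ne a$, then $a'_j\ge a_j+1$ for some $j$, so the path of $a'$ costs more than $1+\epsilon$ times that of $a$ in coordinate $j$. Hence every path is needed, while $\mathrm{SF}(I)=2$.

(ii) Join the terminals by one edge of cost $\Lambda$ and by a path of $\lfloor\Lambda/3\rfloor$ edges of cost 1.

(iii) Take all pairs in a complete graph. Every edge is needed.

(iv) Take three two-edge paths with per-edge costs $(1,2)$, $(2,1)$ and $(1.6,1.6)$, and keep the first two. □

### 3.2 The Greedy Algorithm

Let $H_0$ be a tree in $G$ that contains the terminals, such as a 2-approximate Steiner tree. We treat all of $T=V(H_0)$ as terminals.

**Theorem 6.** *For every $\epsilon\in(0,1]$ and $L\ge1$ there is a subgraph $H\supseteq H_0$ that contains an $\epsilon$-twin of every walk of length at most $L$ between terminals, and satisfies*
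$$\ell(H)\le\eta_G(\epsilon/C)\cdot(C/\epsilon)^{k+6}\cdot\big(\ell(H_0)+L\big).$$
*If the lengths are integers and hub sets are given, $H$ can be computed in time $\mathrm{poly}(|G|)\,(2L/\epsilon)^{O(k)}$.*

Fix a power of two $\beta\in(\epsilon/1200,\epsilon/600]$ and hub sets of size $\eta=\eta_G(\beta)$. Say that $H$ *matches $P$ within $x$* if $H$ has a walk with the same origin and destination whose profile is within $x$ of $\varphi(P)$.

At each scale the algorithm looks for an unmatched walk, routes it through a hub, and buys whichever halves are missing.

---

**Algorithm 1: ProfileGreedy**

1. $H\leftarrow H_0$.
2. **for** $r=1,2,4,\dots$ with $r<4L$ **do** (phase $r$)
3. &emsp; Let $N$ be a maximal subset of $T$ with pairwise $d_H$-distances at least $\beta r$.
4. &emsp; **while** some walk $P$ in $G$ from $u\in N$ to $v\in N$, with $\ell(P)\le r$, is not matched within $32\beta r$ **do**
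5. &emsp;&emsp; Find $z\in\mathrm{Hub}_r(u)\cap\mathrm{Hub}_r(v)$ within distance $\beta r$ of a vertex of $P$.
6. &emsp;&emsp; Insert a shortest detour to $z$ and back, and split the result at $z$ into $P_1$ (from $u$) and $P_2$ (to $v$).
7. &emsp;&emsp; **for** $i=1,2$: **if** $P_i$ is not matched within $\beta r$ **then** add its edges to $H$.
8. **return** $H$.

---

The case $u=v$ is allowed in line 4. We say that an iteration *handles* the ordered pair $(u,v)$. Its *owner* is $u$ if it adds $P_1$, and $v$ otherwise. Its *partner* is the other end of $P$.

**Lemma 7.** *Algorithm 1 has the following properties.*

- *(a) An iteration of phase $r$ adds at least one of $P_1,P_2$, adds length at most $2r$, and leaves $P$ matched within $4\beta r$.*
- *(b) In one phase, a point of $N$ owns at most $2\eta(4/\beta)^k$ iterations.*
- *(c) The output contains an $(\epsilon/4)$-twin of every walk of length at most $L$ between terminals.*

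*Proof.* (a) The detour has length at most $2\beta r$. After line 7 both halves are matched within $\beta r$, so $P$ is matched within $4\beta r$. If neither half had been added, this would have been true before the iteration, contradicting line 4. In particular every iteration adds a new edge, so the algorithm terminates.

(b) Fix the owner, one of its hubs and a direction. The halves added between these two vertices in this direction have profiles in $2r\square$ that are pairwise more than $\beta r$ apart. There are at most $(4/\beta)^k$ of them.

(c) Let $1\le\ell(P)\le L$, and choose the phase with $r/4<\ell(P)\le r/2$. Extend $P$ at both ends to points of $N$, by paths in $H$ of length at most $\beta r$ each. The result has length at most $r$, so it is matched within $32\beta r$ when the phase ends. Extend the matching walk back to the ends of $P$. The total error is at most $36\beta r<144\beta\,\ell(P)\le\epsilon\,\ell(P)/4$. □

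### 3.3 Analysis by a Volume Metric

It remains to bound the number of iterations. We define a metric on $T$ that decreases as more profiles become available.

For a connected subgraph $H\supseteq H_0$, terminals $u,v$ and $t\ge d_H(u,v)$, put
$$K^H_t(u,v)=\mathrm{conv}\{\varphi(P): P\text{ is a walk from }u\text{ to }v\text{ in }H,\ \ell(P)\le t\}+\beta t\,\square .$$
Let $\Gamma=\{1,2,4,\dots,8/\beta\}$, so that $|\Gamma|\le1/\beta$. For $s\in\Gamma$ define
$$D^H_s(u,v)=\min_{t\ge d_H(u,v)}\Big(2t-\frac{\nu\big(K^H_{st}(u,v)\big)}{4s}\Big).$$
The multiplier $s$ lets us see walks that are much longer than the distance between their ends. Finally, let
$$D^H(u,v)=\frac1{2|\Gamma|}\sum_{s\in\Gamma}\big(D^H_s(u,v)+D^H_s(v,u)\big).$$

**Lemma 8.** *Each $D_s^H$ satisfies the directed triangle inequality and does not increase when $H$ grows. The minimum is attained at some $t$ with $d_H\le t\le D_s^H\le2d_H$. Consequently $D^H$ is a metric, $d_H\le D^H\le2d_H$, and $D^H$ does not increase when $H$ grows.*

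*Proof.* Since $K^H_{st}\subseteq2st\,\square$, the expression being minimized lies in $[t,2t]$. It is right-continuous in $t$, and on a bounded interval its only discontinuities are finitely many downward jumps. So the minimum is attained and the stated bounds hold. Enlarging $H$ enlarges both the sets $K$ and the range of $t$.

Concatenating walks gives
$$K^H_{st}(u,v)+K^H_{st'}(v,w)\subseteq K^H_{s(t+t')}(u,w).\tag{1}$$
Take $t,t'$ to be minimizers. Brunn–Minkowski then gives the triangle inequality. □

Let $H_r$ be the subgraph at the start of phase $r$. For powers of two $r\ge4L$, let $H_r$ be the output. When we discuss one phase we write
$$H=H_r,\quad H'=H_{2r},\quad D=D^H,\quad D'=D^{H'},\quad \rho=4r,\quad \sigma=\sigma_r=\frac{\beta^2r}{32k}.$$
We also set $\gamma=\beta^2(\beta/16)^k/(4k)$. The next lemma says that the iterations of a phase shorten any nearby chain of short steps, in proportion to their number.

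**Lemma 9.** *Suppose that $m\ge1$ iterations of phase $r$ handle $(u,v)$. Let $x,y\in T$ satisfy $d_H(u,x)+d_H(v,y)\le4\beta r$.*

- *(a) $D'(x,y)\le\rho$.*
- *(b) Let $x=x_0,\dots,x_p=y$ be terminals with $D(x_{i-1},x_i)\le\sigma$ for all $i$. If $w=\sum_iD(x_{i-1},x_i)$ lies in $[\beta r/2,\,2\rho]$, then $D'(x,y)\le w-m\gamma\rho$.*

*Proof.* Let $P^1,\dots,P^m$ be the walks chosen in these iterations, in order. Right after iteration $j$, the subgraph has a walk $\hat P^j$ that matches $P^j$ within $4\beta r$. Prepend and append fixed shortest paths of $H$, from $x$ to $u$ and from $v$ to $y$. This gives an $x$–$y$ walk in $H'$ whose profile $b^j$ satisfies $\|b^j-\varphi(P^j)\|\le8\beta r$. Its length is at most $2r$, which proves (a).

*The new profiles are separated.* For $i<j$, the walk $\hat P^i$ was available when $P^j$ was chosen. Line 4 therefore gives
$$\|b^i-b^j\|=\|\varphi(\hat P^i)-\varphi(\hat P^j)\|>28\beta r.\tag{2}$$
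Any $x$–$y$ walk $W$ in $H$ extends to a $u$–$v$ walk in $H$, with a change of at most $4\beta r$ in its profile. Hence
$$\|\varphi(W)-b^j\|>(32-4-8)\beta r=20\beta r.\tag{3}$$

*The old profiles are nearly convex.* Let $\tau=\sum_id_H(x_{i-1},x_i)$. Then $\tau\in[w/2,w]\subseteq[\beta r/4,8r]$. Let $s$ be the least element of $\Gamma$ with $s\tau\ge2r$, which exists because $8/\beta\in\Gamma$. Then $s\tau\le8r$.

Let $t_i$ attain the minimum for $D^H_s(x_{i-1},x_i)$, and put $t=\sum_it_i$. By Lemma 8, $t_i\le2\sigma$ and $\tau\le t\le2\tau$. Thus $2r\le st\le16r$. Define
$$K=\sum_iK^H_{st_i}(x_{i-1},x_i),\qquad K'=K^{H'}_{st}(x,y).$$
By (1), $K\subseteq K'$.

The set of profiles in the $i$-th summand has diameter at most $2st_i\le32\sigma/\beta=\beta r/k$. By Shapley–Folkman, every point of $K$ is within $\beta r+\beta st\le17\beta r$ of the profile of an actual $x$–$y$ walk in $H$.

*The volume grows.* Consider the $m$ cubes $b^j+2\beta r\,\square$. They lie in $K'$ because $st\ge2r$. They are pairwise disjoint by (2), and disjoint from $K$ by (3). So
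$$\mathrm{vol}(K')\ge\mathrm{vol}(K)+m(4\beta r)^k.$$
We have $\nu(K')\le4st\le64r$, and $a^k-b^k\le ka^{k-1}(a-b)$ for $a\ge b\ge0$. Therefore
$$\nu(K')-\nu(K)\ge\frac{64\,rm}{k}\Big(\frac\beta{16}\Big)^k.$$
Brunn–Minkowski applied to $K$, together with $4s\le32/\beta$, now yields
$$D^{H'}_s(x,y)\le2t-\frac{\nu(K')}{4s}\le\sum_iD^H_s(x_{i-1},x_i)-\frac{2\beta rm}{k}\Big(\frac\beta{16}\Big)^k.$$
By Lemma 8, every other term in the definition of $D'(x,y)$ is at most the corresponding sum along the chain. Averaging the $2|\Gamma|\le2/\beta$ terms proves (b). □

Our potential is the weight of the cheapest tree that comes close to all terminals.

**Definition 10 (Skeleton).** A *$\sigma$-skeleton* for $H$ is an abstract tree $S$ on a subset of $T$ such that:

- every terminal is within $D^H$-distance $\sigma$ of a vertex of $S$, and
- every edge $xy$ of $S$ has $D^H(x,y)\le\sigma$ or is an edge of $H_0$.

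Its weight $D^H(S)$ is the sum of $D^H$ over its edges. Let $\Phi(H,\sigma)$ be the minimum weight of a $\sigma$-skeleton.

The tree $H_0$ is always a skeleton, so $0\le\Phi\le2\ell(H_0)$. Moreover $\Phi$ does not increase when $H$ or $\sigma$ grows.

Fix a $\sigma$-skeleton $S$ for $H$ and root it arbitrarily. We view each edge as a segment of length $D$, and write $d_S$ for distance in this tree. Thus $d_S\ge D$ on vertices. An edge is *long* if its length exceeds $\sigma$, and *short* otherwise. The *anchors* are the root and the ends of the long edges, and $A$ denotes the set of anchors.

The following combinatorial lemma converts many local improvements into one global improvement. Its proof is in Appendix A.

**Lemma 11.** *Let $0<\sigma,\lambda\le\rho$ and $\Delta=D(S)-\Phi(H',20\rho)$. Let $Z$ be a set of vertices of $S$ at pairwise $d_S$-distance at least $\lambda$. Suppose each $z\in Z$ has a value $g_z\in(0,\rho]$ and satisfies one of the following:*

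- *(a) $d_S(z,A)\le2\rho$;*
- *(b) the ball of radius $3\rho$ around $z$ in $S$ has total length at least $7\rho$;*
- *(c) some vertex $y$ of $S$ has $D'(z,y)\le\min\{\rho,\ d_S(z,y)-g_z\}$.*

*Then $\sum_{z\in Z}g_z\le(2000\rho/\lambda)\,(\Delta+\rho|A|)$.*

Let $n_r$ be the number of iterations in phase $r$. Choose $S$ to be an optimal $\sigma_r$-skeleton for $H_r$, and let $A_r$ and $\Delta_r$ be the corresponding $A$ and $\Delta$. Put
$$Q=\max\{2\eta(4/\beta)^k,\ 224/(\beta\gamma)\}.$$

**Lemma 12.** $r\,n_r\le(4000\,Q/\beta)\,(\Delta_r+4r|A_r|)$.

*Proof.* For $u\in N$, let $u^*$ be a vertex of $S$ with $D(u,u^*)\le\sigma$. For distinct $u,v\in N$,
$$d_S(u^*,v^*)\ge\beta r-2\sigma\ge\lambda:=\beta r/2.$$
If $u$ owns $n(u)\ge1$ iterations, put $u^*$ in $Z$ with value $g=\rho\,n(u)/Q$. By Lemma 7(b), $g\le\rho$. Suppose that $u^*$ satisfies neither (a) nor (b) of Lemma 11. We verify (c).

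First suppose that an iteration owned by $u$ has a partner $v$ with $d_S(u^*,v^*)>2\rho$. Lemma 9(a) shows that $y=v^*$ satisfies (c).

Otherwise every partner $v$ has $v^*$ within $2\rho$ of $u^*$. The open balls of radius $\lambda/2$ around these vertices are disjoint and lie within $3\rho$ of $u^*$. Each has length at least $\lambda/2$, since $S$ has length more than $2\rho$ when (a) fails. As (b) fails, there are at most $14\rho/\lambda=112/\beta$ partners. So one ordered pair, $(u,v)$ or $(v,u)$, is handled $m\ge\beta\,n(u)/224$ times.

Since (a) fails, every path in $S$ of length at most $2\rho$ that starts at $u^*$ consists of short edges. If $v\ne u$, let $y=v^*$. If $v=u$, let $y$ be a vertex on the path from $u^*$ to the root at distance between $\beta r$ and $\beta r+\sigma$ from $u^*$.

In both cases $d_H(u,u^*)+d_H(v,y)\le4\beta r$, and the path in $S$ between $u^*$ and $y$, suitably oriented, is a chain as in Lemma 9(b). Hence $D'(u^*,y)\le\rho$ and
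$$D'(u^*,y)\le d_S(u^*,y)-m\gamma\rho\le d_S(u^*,y)-g .$$
This proves (c). The values sum to $4rn_r/Q$, and $\rho/\lambda=8/\beta$, so Lemma 11 gives the claim. □

We can now sum over the phases.

*Proof of Theorem 6.* Lemma 7(c) provides the twins. For the size, put $\Phi_r=\Phi(H_r,\sigma_r)$ and $b=\lceil\log_2(2560k/\beta^2)\rceil$. Then $\sigma_{2^br}\ge80r=20\rho$, so monotonicity gives $\Delta_r\le\Phi_r-\Phi_{2^br}$. The sum telescopes:
$$\sum_r\Delta_r\le b\,\Phi_1\le2b\,\ell(H_0).$$

A long edge in phase $r$ is an edge $e$ of $H_0$ with $2\ell(e)>\sigma_r$, that is, with $r<64k\ell(e)/\beta^2$. Summing geometric series,
$$\sum_rr|A_r|\le8L+256\,k\beta^{-2}\,\ell(H_0).$$

By Lemmas 7(a) and 12, the output has length at most
$$\ell(H_0)+2\sum_rr\,n_r=O(Qk\beta^{-3})\,(\ell(H_0)+L).$$
Since $Q=O\big(\eta\,k\,\beta^{-3}(16/\beta)^k\big)$, this is the claimed bound.

For the running time, first round every feature toward zero to a multiple of $\beta$. Integer lengths are unchanged, and the profile of any walk $P$ moves by at most $\beta\ell(P)$. An $(\epsilon/4)$-twin for the rounded features is then an $\epsilon$-twin for the original ones.

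All tests in the algorithm concern walks of length at most $2r<8L$, and these have $O(L/\beta)^k$ possible profiles. Each test is therefore decided by graph searches over pairs (vertex, profile). There are at most $|E|$ iterations, since each adds a new edge. □

### 3.4 The Subgraph Extraction Problem

We now remove the length limit $L$ and return to the problem of [1].

**Corollary 13.** *Let $I$ be any set of pairs, let $\epsilon\in(0,1]$, and let $k$ costs satisfy $\ell(a)\le c_j(a)\le\Lambda\ell(a)$ on every oriented edge $a$. There is an $\epsilon$-Pareto subgraph $H$ for $I$ with*
$$\ell(H)\le\eta_G\big(\epsilon/(C\Lambda)\big)\cdot(C\Lambda/\epsilon)^{k+8}\cdot\mathrm{SF}(I).$$
*The factor is $O_h\big((C\Lambda/\epsilon)^{k+h+8}\big)$ in $K_h$-minor-free graphs, and $(C\Lambda/\epsilon)^{k+d+8}$ in doubling dimension $d$. In these classes, with unit lengths and fixed $k$, $H$ can be computed in time polynomial in the input size and $\Lambda/\epsilon$.*

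*Proof.* Take a 2-approximate Steiner forest. Apply Theorem 6 to each of its trees $H_0$, with features $(\ell,c_1/\Lambda,\dots,c_k/\Lambda)$, accuracy $\epsilon/\Lambda$ and $L=\Lambda\ell(H_0)$. Let $H$ be the union of the results.

Consider a path $P$ between two vertices of $H_0$. If $\ell(P)\le L$, its twin exceeds it by at most $\epsilon\ell(P)\le\epsilon c_j(P)$ in each cost. Removing cycles from the twin only lowers its costs. If $\ell(P)>L$, the path in $H_0$ costs at most $L<c_j(P)$ in every coordinate. The size bounds follow from Theorem 6 and Lemma 4. □

Call an objective $f(c_1(P),\dots,c_k(P))$ *monotone and subhomogeneous* if $f$ is nonnegative, nondecreasing, and satisfies $f(\alpha x)\le\alpha f(x)$ for $\alpha\ge1$. Examples are weighted sums, weighted maxima and weighted $\ell_p$ norms.

The subgraph $H$ contains a $(1+\epsilon)$-optimal route for every such objective and every pair. It is therefore feasible for any instance of SubgraphExtraction whose lists consist of the $(1+\epsilon)$-optimal routes for such objectives. Every feasible solution has size at least $\mathrm{SF}(I)$, so the factor in Corollary 13 is an approximation ratio. Budgeted queries are also preserved, with each budget exceeded by a factor of at most $1+\epsilon$.

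In minor-free graphs, restrictions that forbid edges can be handled by one run in each allowed subgraph. This multiplies the ratio by the number of distinct restrictions.

Because Theorem 6 controls the error on both sides, it also serves objectives that are not monotone, provided routes may repeat vertices. Here features may vanish or be negative.

**Corollary 14.** *Let $\Lambda\ge1$, and take the subgraph of Theorem 6 with accuracy $\epsilon/\Lambda$ and $L=\Lambda\ell(H_0)$. It contains a $(1+\epsilon)$-optimal walk between every two terminals for every $\Lambda$-Lipschitz $f$ with $f(0)=0$ and $f(\varphi(P))\ge\ell(P)$ for all walks $P$.*

*Proof.* The path in $H_0$ has value at most $L$, so an optimal walk $P$ has length at most $L$. Its twin has value at most $f(\varphi(P))+\epsilon\ell(P)\le(1+\epsilon)f(\varphi(P))$. □

## 4 APPLICATION TO TOURS

Twins can be substituted leg by leg, so the subgraph also preserves tours and vehicle routes whose stops are terminals. When budgets are given, we may choose the length function ourselves. The costs then need not be comparable.

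**Theorem 15.** *Fix $h$ and $k$. The input is a $K_h$-minor-free graph, a set of terminals, $k$ nonnegative symmetric edge costs, positive budgets $B_1,\dots,B_k$, and $\epsilon\in(0,1]$. There is an algorithm that either finds a closed walk through all terminals with $c_j\le(1+\epsilon)B_j$ for all $j$, or correctly reports that none has $c_j\le B_j$ for all $j$. It runs in time $F(\epsilon)$ times a polynomial in the input size whose degree does not depend on $\epsilon$.*

The proof, in Appendix B, uses Theorem 6 as the spanner step in Klein's framework [15].

## 5 CONCLUSION

In minor-free and doubling networks, a subgraph within a constant factor of a Steiner forest preserves every trade-off among a fixed number of costs that are comparable to length. The size is governed by the number of underlying costs, and the number of objectives built from them is irrelevant.

Our constants are large and we have not evaluated the algorithm experimentally. Two questions remain. One is whether a constant ratio against the optimal subgraph is possible when costs are unrelated to size, where Proposition 5(ii) rules out the Steiner forest as a benchmark. The other is what can be preserved for objectives that depend on the order of the segments.

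## A MISSING PROOF FROM SECTION 3.3

*Proof of Lemma 11.* We have $\Delta\ge0$ and $|A|\ge1$, so the claim is immediate if $|Z|\le1$. Assume $|Z|\ge2$. Distances are measured in $d_S$ unless stated otherwise.

**Step 1: trimming.** The *core* $S_0$ is the subtree formed by the vertices that have a descendant, possibly themselves, that is an anchor or lies at distance at least $\rho$ from them. It contains the root and all long edges. Let $\pi(x)$ be the point of $S_0$ nearest to $x$.

If a vertex $x$ is outside the core, the path from $\pi(x)$ to $x$ begins with a short edge and then has length less than $\rho$. Hence $d_S(x,\pi(x))\le2\rho$ for every vertex $x$. Every terminal is thus within $D$-distance $3\rho$ of a core vertex, and $S_0$ is a $20\rho$-skeleton for $H'$. Since $D'\le D$,
$$\text{the part of }S\text{ outside }S_0\text{ has length at most }\Delta.\tag{4}$$

Let $B$ consist of the anchors and the core vertices that do not have exactly one child in the core. A childless core vertex that is not an anchor has a path of length at least $\rho$ below it, outside the core. By (4) there are at most $\Delta/\rho$ such vertices. Branching vertices are fewer than childless ones, so
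$$|B|\le2|A|+2\Delta/\rho.\tag{5}$$
Every core vertex outside $B$ has degree two in the core, and both of its edges are short.

**Step 2: choosing separated points.** Put $R=10\rho$. Scan $Z$ in nonincreasing order of value. Select $z$ if $\pi(z)$ is more than $R$ from $B$ and more than $2R$ from the projection of every point selected earlier. Let $U$ be the selected set.

For $\theta\in(0,\rho]$, let $Z_\theta$ and $U_\theta$ consist of the points of $Z$ and $U$ with value at least $\theta$. Put $B_\theta=B\cup\pi(U_\theta)$. Every point of $\pi(Z_\theta)$ is within $2R$ of $B_\theta$.

The open balls of radius $\lambda/2$ around the points of $Z_\theta$ are disjoint, and each has length at least $\lambda/2$. Their points inside the core are within $3R$ of $B_\theta$. The set $B_\theta$ cuts the core into fewer than $|B_\theta|$ paths, and each path has length at most $6R$ within distance $3R$ of its ends. With (4), this gives
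$$\tfrac\lambda2|Z_\theta|\le\Delta+6R\,(|B|+|U_\theta|).$$
Integrating over $\theta\in(0,\rho]$,
$$\tfrac\lambda2\sum_{z\in Z}g_z\le\rho\Delta+60\rho^2|B|+60\rho\sum_{z\in U}g_z.\tag{6}$$
We will show that $\sum_{z\in U}g_z\le14\Delta$. Together with (5), this bounds the right side of (6) by $961\rho\Delta+120\rho^2|A|$, which proves the lemma.

**Step 3: windows.** For $z\in U$, let the *window* $W_z$ be the closed ball of radius $R$ around $p_z=\pi(z)$ in the core. It avoids $B$, so it is a segment of length $2R$ centered at $p_z$. The windows are pairwise disjoint.

Let $\mu_z$ be the length of the part of $S$ outside the core that hangs from $W_z$. Call $z$ *heavy* if $\mu_z\ge g_z/8$, and *light* otherwise. By (4), the heavy points have total value at most $8\Delta$.

A light point $z$ does not satisfy (a), since otherwise $p_z$ would be within $2\rho$ of $B$. It does not satisfy (b), since its ball of radius $3\rho$ has length at most $6\rho+\mu_z<7\rho$. So it satisfies (c) with some vertex $y_z$. Put $q_z=\pi(y_z)$. Then
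$$D'(p_z,q_z)\le2\rho+\rho+2\rho=5\rho.\tag{7}$$

Draw an arc from a light point $z$ to another light point $z'$ if $q_z\in W_{z'}$. Every out-degree is at most one, so the underlying graph is 3-colorable. Choose an independent set $U'$ that carries at least a third of the total value of the light points.

**Step 4: exchanging edges.** Start from the core and process the points of $U'$ one at a time. We weigh original edges by $D$ and new edges by $D'$.

The step for $z$ adds the edge $p_zq_z$. It deletes only edges with both ends in $W_z$ and vertices of $W_z$ other than $p_z$. Because $U'$ is independent and windows are disjoint, when $z$ is processed the vertex $q_z$ is present, and every vertex of $W_z$ still has exactly its two original edges.

*Case 1: $q_z\in W_z$.* Both $z$ and $y_z$ are within $\mu_z<g_z/8$ of their projections. By (c),
$$D'(p_z,q_z)\le D'(z,y_z)+\frac{g_z}4\le d_S(z,y_z)-\frac{3g_z}4\le d_S(p_z,q_z)-\frac{g_z}2 .$$
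In particular $p_z\ne q_z$. Replace the segment between them by the edge $p_zq_z$. This saves at least $g_z/2$.

*Case 2: $q_z\notin W_z$.* In the current tree, the path from $p_z$ to $q_z$ begins by following one half of $W_z$ to the last vertex $w$ of that half. The edge after $w$ is short and leaves the window, so $d_S(p_z,w)\ge R-\sigma\ge9\rho$. Delete the edges and inner vertices of the segment from $p_z$ to $w$. This leaves two components, one containing $p_z$ and the other containing $q_z$. Join them by the edge $p_zq_z$. By (7), this saves at least $4\rho\ge g_z/2$.

The final graph $S'$ is a tree. Its new edges have $D'$-length at most $5\rho$. Every deleted vertex is within $R$ of some retained $p_z$, so every terminal is within $D'$-distance $13\rho$ of a vertex of $S'$. Thus $S'$ is a $20\rho$-skeleton for $H'$, and
$$D(S)-\Delta=\Phi(H',20\rho)\le D'(S')\le D(S)-\tfrac12\sum_{z\in U'}g_z .$$
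So $U'$ has total value at most $2\Delta$, and the light points have total value at most $6\Delta$. Adding the heavy points gives $\sum_{z\in U}g_z\le14\Delta$. □

## B MISSING PROOF FROM SECTION 4

We use the contraction decomposition theorem [8]. For fixed $h$ and any $p\ge2$, the edges of a $K_h$-minor-free graph can be partitioned in polynomial time into $p$ classes, so that contracting any one class leaves treewidth $O_h(p)$.

*Proof of Theorem 15.* Call a closed walk through all terminals a *tour*, and assume there are at least two terminals. Removing two copies of an edge used more than twice preserves connectivity and degree parities. So any tour can be made to use each edge at most twice, without raising any cost.

*Rounding.* Delete every edge that exceeds a budget by itself, and keep the component of the terminals. If they are separated, report infeasibility. Put
$$M=\lceil2|E|/\epsilon\rceil,\qquad \hat c_j(e)=\max\{1,\lceil Mc_j(e)/B_j\rceil\},\qquad \ell(e)=\max_j\hat c_j(e).$$
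Suppose a tour within the budgets exists. Then some tour has $\hat c_j\le(1+\epsilon)M$ for all $j$, and hence length at most $L=2kM$. A 2-approximate Steiner tree $H_0$ then has length at most $2L$. If the computed tree is longer, report infeasibility.

*Extraction.* Apply Theorem 6 with features $(\ell,\hat c_1,\dots,\hat c_k)$ and accuracy $\epsilon/(2k)$. The result has $\ell(H)\le\kappa M$, where $\kappa$ depends only on $h,k,\epsilon$. Replacing each leg of the tour by its twin gives a tour in $H$ with $\hat c_j\le(1+2\epsilon)M$ for all $j$.

*Contraction.* Apply the decomposition theorem to $H$ with $p=\lceil\kappa/\epsilon\rceil+1$, and let $F$ be the shortest class. Then $\ell(F)\le\epsilon M$, and $H/F$ has treewidth $w=O_h(p)$. The tour maps to a tour of $H/F$ that is no more costly.

A tour of $H/F$ is a choice of edge multiplicities in $\{0,1,2\}$ with even degrees and connected support that contains the images of the terminals. The standard dynamic program over a tree decomposition searches these choices. A state records the vertices of the bag that are used, their degree parities, their partition into components, and the cost vector in $\{0,\dots,3M\}^k$. In time $2^{O(w\log w)}M^{O(k)}|V|$ it finds a tour with $\hat c_j\le(1+2\epsilon)M$ for all $j$ whenever one exists. If there is none, report infeasibility.

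*Lifting.* Consider a contracted component that the tour visits. After uncontracting, it has an even number of vertices of odd degree. Take a spanning tree of the component. Use once each tree edge that has an odd number of these vertices on either side, and use every other tree edge twice.

Doing this in every visited component gives a connected Eulerian multigraph through all terminals, and adds at most $2\ell(F)\le2\epsilon M$ to each cost. The resulting tour has $\hat c_j\le(1+4\epsilon)M$, and so $c_j\le(1+4\epsilon)B_j$. Rescaling $\epsilon$ completes the proof. □
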